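# Localization of Convex Polytopes: The Sharp Leading Constants

Claude

*Autonomous unpublished manuscript*

**Abstract.** How much does convexity help in locating a known object? We study the largest VC-dimension of the class of images of one convex polytope with $k$ facets, and determine it up to an additive $O(\log\log k)$ for several families of transformations. In every fixed dimension $n\ge3$ it is $\lfloor n/2\rfloor\log k$ for translations and $\frac{n(n+1)}2\log k$ for affine maps. More generally, for $n\ge 3$ and any family whose inverse maps are specified by linear equations, the coefficient of $\log k$ is a matroid matching number of the family.

This formula fails in the plane. The coefficient for affine images of a convex polygon is 2, whereas the formula gives 3 and the general semi-algebraic bound gives 6. For planar Euclidean and similarity transformations it is 1. All lower bounds come from explicit polytopes.

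**Keywords:** learning theory, Vapnik-Chervonenkis dimension, localization, convex polytopes, matroid matching

## 1. Introduction

In the task of *localization*, a learner knows the shape of an object and has to infer its position from labeled points. The information complexity of this task is governed by the VC-dimension of the class of transformed images of the object.

Ben-David and Lindenbaum (1998) proved that the affine images of a subset of $\mathbb R^n$ defined by $k$ polynomials of degree $m$ have VC-dimension $O(n^2\log nkm)$; see also Goldberg and Jerrum (1995). For planar translations, Euclidean transformations, similarities and affine maps, their asymptotic bounds are $2$, $4$, $5$ and $6$ times $\log km$. They conjectured that logarithmic growth does occur. They also pointed to convex objects as a case where the bounds can be far off, since the translates of a convex polygon have VC-dimension at most three (Pach & Woeginger, 1990).

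We determine how far these bounds can be improved for convex polytopes with $k$ facets. In each case below, the largest possible VC-dimension is $c\log k+O(\log\log k)$. Logarithms are binary, $n$ is fixed, and the error may have either sign.

| Space | Transformations | Degrees of freedom | $c$ |
|---|---|---|---|
| $\mathbb R^2$ | Euclidean | 3 | 1 |
| $\mathbb R^2$ | similarity | 4 | 1 |
| $\mathbb R^2$ | affine | 6 | 2 |
| $\mathbb R^n$, $n\ge3$ | translation | $n$ | $\lfloor n/2\rfloor$ |
| $\mathbb R^n$, $n\ge3$ | translation and uniform scaling | $n+1$ | $\lfloor (n+1)/2\rfloor$ |
| $\mathbb R^n$, $n\ge3$ | affine | $n^2+n$ | $(n^2+n)/2$ |

The closest earlier lower bound is due to Naszódi and Taschuk (2010), who found a convex body in $\mathbb R^3$ whose translates have infinite VC-dimension. They store subsets on parallel sections of a paraboloid, and a finite version of their example gives the coefficient 1. Our construction runs many copies of this device independently on one polytope. Kalmanovich and Kontorovich (2026) also construct polytopes whose translates shatter large sets. They count vertices rather than facets, and work up to constant factors.

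On the side of upper bounds, Agarwal, Amenta and Sharir (1998) used the fact that the similar placements of one convex polygon inside another form a convex polytope. Chan and Hair (2024) proved that, in general position, the number of such placements with four contacts is nearly linear in the size of the outer polygon. Applied to quadruples of sample points, their result offers another route to our upper bound for planar similarities, so we claim no novelty for that exponent. Our main contributions are the general formula for $n\ge3$ and the planar affine case.

Section 2 fixes the notation. Section 3 treats dimension three and higher. Section 4 treats the plane, where the upper bound rests on a counting lemma proved with Brouwer's fixed point theorem. Section 5 discusses the consequences for localization.

## 2. Classes of images of convex objects

An *object* $V$ is the interior of a bounded convex polytope in $\mathbb R^n$. Following Ben-David and Lindenbaum, we represent a transformation by its inverse, which we call a *placement*.

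**Definition 1.** Let $G$ be a family of invertible affine maps of $\mathbb R^n$.

- The class of images of $V$ is $C_G(V)=\{g^{-1}(V):g\in G\}$.
- The *pattern* of $g\in G$ on $S=\{x_1,\dots,x_N\}$ is the vector $X\in\{0,1\}^N$ with $X_i=1$ exactly when $g(x_i)\in V$.
- $S$ is *shattered* if all $2^N$ patterns occur. The VC-dimension of $C_G(V)$ is the largest size of a shattered set.
- $D_G(k)$ is the maximum of this VC-dimension over objects with at most $k$ facets.

Given finitely many placements and points, we may push the facets slightly inward so that no pattern changes and no $g(x_i)$ lies on a facet hyperplane. We always do so when proving upper bounds. The patterns are then stable under small perturbations.

We use two classical bounds. By the upper bound theorem (McMullen, 1970), a polyhedron given by $k$ inequalities in a fixed dimension $d$ has $O(k^{\lfloor d/2\rfloor})$ vertices. By Sauer's lemma (Sauer, 1972), a class of VC-dimension at most $r$ on $M$ points has at most $(M+1)^r$ members.

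## 3. The VC-dimension of images in dimension three and higher

### 3.1. The matching number of a family of placements

**Definition 2.** A family $G$ is *flat* if it consists of the invertible members of $g_0+W$, where $g_0$ is an invertible affine map and $W$ is a linear space of affine maps. For $x\in\mathbb R^n$, let
$$E_x=\{w\mapsto p\cdot w(x):p\in\mathbb R^n\}\subseteq W^*.$$
A *plane* is a two-dimensional linear subspace, and planes are *independent* if their sum is direct. The *matching number* $\nu(G)$ is the largest number of independent planes, each contained in some $E_x$.

**Claim 1.** *The matching numbers of the translations, of the maps $x\mapsto\lambda x+t$, and of all affine maps are $\lfloor n/2\rfloor$, $\lfloor(n+1)/2\rfloor$ and $n(n+1)/2$, respectively, for every $n\ge2$.*

**Proof:** Each value is $\lfloor\frac12\dim W\rfloor$, so it suffices to exhibit the planes. For translations, $E_x=W^*$.

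For the second family, pair the functionals $t_1,\dots,t_n\in E_0$ consecutively. If $n$ is odd, add the plane spanned by $t_n$ and $\lambda+t_1$, which lies in $E_{(1,0,\dots,0)}$.

For affine maps, $W^*$ is the direct sum of the spaces $E_x$ over $n+1$ affinely independent points. This settles even $n$. For odd $n$, arrange these points in pairs $x,x'$, and let $\xi_i,\xi'_i$ be the coordinates of $w(x),w(x')$. Pair up $\xi_2,\dots,\xi_n$, and pair up $\xi'_1,\xi'_3,\dots,\xi'_n$. The midpoint of $x,x'$ supplies the plane spanned by $\xi_1+\xi_1'$ and $\xi_2+\xi_2'$. These $n$ planes span $E_x\oplus E_{x'}$. □

### 3.2. Lower-bounding the VC-dimension

**Lemma 1.** *Let $n\ge3$, let $G$ be flat, and put $\nu=\nu(G)$. If $b$ is a positive integer and $k\ge\nu b2^{b-1}+n+1$, then $D_G(k)\ge\nu b$.*

**Proof:** By changing coordinates in the domain, assume that $g_0$ is the identity. There are points $x_c$ and vectors $p_c,q_c$, for $1\le c\le\nu$, such that the $2\nu$ functionals
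$$w\mapsto p_c\cdot w(x_c),\qquad w\mapsto q_c\cdot w(x_c)$$
are independent. Some minor is therefore a nonzero polynomial in these data, so independence holds on a dense set of choices. We may thus also require
$$p_c\cdot(x_{c'}-x_c)<0\qquad(c'\ne c),$$
an open condition that is met when the $p_c=x_c$ are distinct unit vectors. After shrinking each $q_c$, we have
$$(p_c+2aq_c)\cdot(x_{c'}-x_c)<0\qquad(c'\ne c,\ 0\le a<2^b).\tag{1}$$

Since $n\ge3$, there is a unit vector $e_c$ orthogonal to $p_c$ and $q_c$. Let $e'_c$ be the vector in the span of $p_c,q_c$ with $p_c\cdot e_c'=1$ and $q_c\cdot e'_c=0$. For a small $\delta>0$, the points to be shattered are
$$x_{c,j}=x_c+\delta j\,e_c-\delta^2j^2e'_c\qquad(1\le c\le\nu,\ 1\le j\le b).$$
For each $A=(a_1,\dots,a_\nu)\in\{0,\dots,2^b-1\}^\nu$, choose $w_A\in W$ with
$$p_c\cdot w_A(x_c)=-a_c^2,\qquad q_c\cdot w_A(x_c)=a_c\qquad\text{for all }c.$$
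Put $g_A=\mathrm{id}+\delta^3w_A$. This map belongs to $G$ when $\delta$ is small.

For $1\le i\le b$ and integers $0\le a<2^b$, define
$$\ell_{c,i,a}(y)=(p_c+2aq_c+2\delta i\,e_c)\cdot(y-x_c)-\delta^2i^2+\delta^3\left(\tfrac12-a^2\right).$$
Substitution gives
$$\ell_{c,i,a}(g_Ax_{c,j})=-\delta^2(i-j)^2+\delta^3\left(\tfrac12-(a-a_c)^2\right)+O(\delta^4).$$
For small $\delta$, this is positive when $i=j$ and $a=a_c$, and negative otherwise. By (1), $\ell_{c,i,a}(g_Ax_{c',j})<0$ whenever $c'\ne c$.

Let $V$ be the intersection of a large open simplex with the half-spaces $\ell_{c,i,a}<0$ for which the $i$th binary digit of $a$ is zero. It has at most $\nu b2^{b-1}+n+1$ facets. We have $g_Ax_{c,j}\in V$ exactly when the $j$th digit of $a_c$ is one, so all patterns occur. □

### 3.3. A matching upper bound

We need the min-max theorem for linear matroid matching.

**Theorem 1 (Lovász, 1980).** *Let $\mathcal H$ be a finite family of planes in a finite-dimensional real vector space. The largest number of independent members of $\mathcal H$ is the minimum of*
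$$\dim K+\sum_j\left\lfloor\frac{\dim B_j-\dim K}2\right\rfloor$$
*over subspaces $K$ and $B_1,B_2,\ldots\supseteq K$ such that every member of $\mathcal H$ either meets $K$ nontrivially or lies in some $B_j$.*

It yields the following refinement of the asymptotic upper bound theorem.¹

**Lemma 2.** *Let $\dim W=d$, and let $E_1,\dots,E_s$ be subspaces of $W^*$. Suppose that at most $\nu$ planes, each lying in some $E_i$, can be independent. Let $P\subseteq W$ be defined by $s$ groups of at most $k$ weak linear inequalities, where the linear parts of group $i$ lie in $E_i$. For almost all right-hand sides, $P$ has $O(k^\nu)$ vertices, with a constant depending only on $d$ and $s$.*

**Proof:** In each $E_i$ of dimension at least two, choose $d^2+d$ vectors, any $\dim E_i$ of which form a basis. Apply Theorem 1 to the planes spanned by two vectors chosen in the same $E_i$. We obtain $K$ and spaces $B_j$ such that, with $\kappa=\dim K$ and $a_j=\dim B_j-\kappa$,
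$$\kappa+\sum_j\lfloor a_j/2\rfloor\le\nu.\tag{2}$$
Discard the $B_j$ with $a_j\le1$, since all their planes meet $K$. At most $d$ spaces remain.

Suppose that $E_i$ has dimension at least two and lies in none of them. Each $B_j$ then contains fewer than $d$ of its chosen vectors, so at least $d$ of these vectors lie in no $B_j$. They span $E_i$, and any two of them are dependent modulo $K$. Hence $\dim(E_i+K)\le\kappa+1$. The same inequality is trivial when $\dim E_i\le1$. Adding such spaces $E_i+K$ to the list does not affect (2).

Every $E_i$ now lies in some $B_j$. Assign it to one, merge the groups assigned to the same space, and drop unused spaces. There are at most $s$ merged groups.

Choose a basis of $K$ and extend it separately to a basis of each $B_j$. These functionals define a linear map from $W$ to a space with coordinates
$$(t,y_1,y_2,\dots)\in\mathbb R^\kappa\times\prod_j\mathbb R^{a_j}.$$
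The inequalities of group $j$ become inequalities in $(t,y_j)$. Regard all these coordinates as free variables. Add large generic upper and lower bounds on each, placing the bounds on $y_j$ in group $j$ and those on $t$ in the first group. For almost all right-hand sides, the result is a simple polytope $\widetilde P$, unless it is empty.

Distinct vertices of $P$ have distinct sets of tight inequalities, so they map into the relative interiors of distinct faces of $\widetilde P$. In a simple polytope of bounded dimension, the number of faces is at most a constant times the number of vertices. It remains to count the vertices of $\widetilde P$.

At a vertex, exactly $\kappa+\sum a_j$ inequalities are tight, and their linear parts are independent. Only group $j$ involves $y_j$, so it contributes $a_j+c_j$ of them, where $c_j\ge0$ and $\sum c_j=\kappa$. Fix $J=\{j:c_j>0\}$, and note that $|J|\le\kappa$.

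The groups in $J$ contribute $\kappa+\sum_{J}a_j$ tight inequalities. Thus $(t,(y_j)_{j\in J})$ is a vertex of the polyhedron that these groups define. The number of such vertices is $O(k^\gamma)$, where
$$\gamma=\frac12\Big(\kappa+\sum_{j\in J}a_j\Big)\le\kappa+\sum_{j\in J}\lfloor a_j/2\rfloor.$$
Once $t$ is known, each $y_j$ with $j\notin J$ is a vertex of a known polyhedron in $\mathbb R^{a_j}$, and has $O(k^{\lfloor a_j/2\rfloor})$ possible values. Multiply these bounds, apply (2), and sum over $J$. □

**Theorem 2.** *For every fixed $n\ge3$ and every flat family $G$ of placements of $\mathbb R^n$,*
$$D_G(k)=\nu(G)\log k+O(\log\log k).$$

**Proof:** Lemma 1, with $b=\log k-\log\log k-O(1)$, gives the lower bound.

For the upper bound, put $d=\dim W$ and let $S$ be a shattered set of size $N$. For $x\in S$, the polyhedron
$$K_x=\{w\in W:(g_0+w)(x)\in\overline V\}$$
is given by at most $k$ inequalities with linear parts in $E_x$. Choose one parameter $w$ for each pattern, and enclose these parameters in a box formed by $d$ slabs. Perturb all right-hand sides independently and generically, preserving the patterns. The linear parts of a slab span only a line, so the slabs add no planes.

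For a pattern $X$, let $R$ be the set of points inside the box that are interior to $K_{x_i}$ when $X_i=1$ and outside $K_{x_i}$ when $X_i=0$. Let $w$ be an extreme point of the convex hull of $\overline R$. Consider those polyhedra $K_x$ and slabs that have $w$ on their boundary. Near $w$, membership in $R$ depends only on their tight inequalities. The linear parts of these inequalities span $W^*$, since otherwise $\overline R$ would contain a segment centered at $w$. By genericity there are exactly $d$ such inequalities.

Thus $w$ is a vertex of an intersection of at most $d$ of the polyhedra and slabs, and it determines all but at most $d$ bits of $X$. Lemma 2 gives $2^N=O(N^dk^{\nu(G)})$, and hence $N\le\nu(G)\log k+d\log\log k+O(1)$. □

Together with Claim 1, this proves the last three rows of the table.

## 4. The VC-dimension of images of convex polygons

Let $\mathcal E$, $\mathcal S$ and $\mathcal A$ denote the planar Euclidean, similarity and affine groups.

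### 4.1. Lower bounds from the circle and the parabola

**Lemma 3.** *For every positive integer $b$, $D_{\mathcal E}(b2^{b-1}+3)\ge b$ and $D_{\mathcal A}(b2^b+3)\ge2b$.*

**Proof:** On the parabola $\{(s,s^2)\}$, every change of parameter $s\mapsto\lambda s+t$ with $\lambda\neq0$ is induced by an invertible affine map of the plane. Take the points with parameters $c+\delta i$, where $c\in\{0,1\}$ and $1\le i\le b$. For integers $0\le a_0,a_1<2^b$, the map
$$s\mapsto s+\delta^2\big(a_0(1-s)+a_1s\big)$$
sends $c+\delta i$ to $c+\delta i+\delta^2a_c+O(\delta^3)$.

Start with a large triangle. Whenever the $i$th digit of $a$ is zero, cut off by a chord the arc of parameter radius $\delta^2/3$ around $c+\delta i+\delta^2a$. For small $\delta$, the resulting pattern consists of the digits of $a_0$ and $a_1$.

For $\mathcal E$, take points on the unit circle at angles $\delta i$, rotate them by $\delta^2a$, and cut off arcs in the same way. □

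### 4.2. Counting patterns by their addresses

For the upper bound we attach to each placed point an *address*, which identifies the edge that decides its label. We first isolate the combinatorial part of the argument.

**Definition 3.** Let $I_1,I_2$ be disjoint linearly ordered sets, called *arcs*, and let $X,Y\in\{0,1\}^{I_1\cup I_2}$.

- A *weave* of $(X,Y)$ is an increasing sequence of indices in one arc on which $X-Y$ alternates between $1$ and $-1$.
- $(X,Y)$ *encloses* a set $J$ if every arc that meets $J$ contains a weave of length 28 before all its elements of $J$, and another after all of them.

**Lemma 4.** *Let $|I_1|+|I_2|\le N$, where $N\ge2$, and let $L\ge1$. Suppose that each member $X$ of $\mathcal F\subseteq\{0,1\}^{I_1\cup I_2}$ has addresses $e_i(X)\in\{0,\dots,2^L-1\}$, for $i\in I_1\cup I_2$, such that:*

*(a) For every set $J$ of indices, the members with given addresses on $J$ have at most $(N+1)^6$ restrictions to $J$.*

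*(b) For every set $J$ of $r+1$ indices there is an $\omega\in\{+,-\}^J$ such that no pair $(X,Y)$ of members enclosing $J$ satisfies $\operatorname{sign}(e_i(Y)-e_i(X))=\omega_i$ for all $i\in J$.*

*Then $|\mathcal F|\le(NL)^{O(1)}2^{rL}$, with an exponent depending only on $r$.*

**Proof:** We shall read enough address digits to nearly determine $X$, while leaving enough freedom at the ends of the arcs to apply (b).

*Reading addresses.* Write each address with $L$ binary digits, most significant first. Number the elements of each arc $I$ by $1,\dots,|I|$, and give the arc two *controls* with values in $\{0,\dots,|I|L\}$. At value $a$, the forward control permits the first $a-(i-1)L$ digits of $e_i$, and the backward control permits the first $a-(|I|-i)L$ digits. These numbers are truncated to $[0,L]$. A digit is *read* if both controls permit it, and an index is *read* if at least one of its digits is.

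A *setting* $\alpha=(\alpha_1,\dots,\alpha_4)$ gives values to all four controls. The *flank* $\Phi_j(\alpha)$ consists of the indices in the arc of control $j$ at which this control permits fewer than $L$ digits. It is empty when $\alpha_j$ is maximal. Indices outside all flanks are read completely. A forward flank is a final segment of its arc, and all its members except possibly the first come after all read indices of that arc. The symmetric statement holds for a backward flank.

The *view* of $X$ at $\alpha$ consists of the digits read, together with the moments
$$\sum_{i\in\Phi_j(\alpha)}X_i\,i^t\qquad(1\le j\le4,\ 0\le t\le27).$$
Suppose that $X,Y$ have the same view and differ on a flank. There, $X-Y$ is nonzero and orthogonal to all polynomials of degree at most 27, so it has at least 28 sign changes. The flank therefore contains a weave of length 28 beyond all read indices of its arc.

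*Choosing a setting.* Fix $X$. Among the members of $\mathcal F$ that share its view at $\alpha$, let $p_j(\alpha)$ be the fraction that agree with $X$ on $\Phi_j(\alpha)$. Extend $p_j$ to real settings by multilinear interpolation on unit cubes. Consider the map that replaces each $\alpha_j$ by $\alpha_j+\frac15-p_j(\alpha)$, truncated to the range of control $j$. By Brouwer's theorem it has a fixed point $\alpha^*$. Since $p_j=1$ when $\alpha_j$ is maximal,
$$p_j(\alpha^*)\ge\tfrac15\ \text{ for all }j,\qquad p_j(\alpha^*)=\tfrac15\ \text{ if }\alpha_j^*>0.$$

Let $Q$ be the set of integer settings that have positive weight in the interpolation at $\alpha^*$. By averaging, for each $j$ there is an $\alpha^j\in Q$ with
$$p_j(\alpha^j)\ge\tfrac15.\tag{3}$$
Also by averaging, there is an $\alpha\in Q$ with $\sum_{j:\alpha^*_j>0}p_j(\alpha)\le\frac45$. Note that $\alpha_j>0$ implies $\alpha^*_j>0$. Hence some $Y\in\mathcal F$, which we call the *partner* of $X$, shares its view at $\alpha$ and differs from it on every flank with $\alpha_j>0$. An arc with a read index has both controls positive, so $(X,Y)$ encloses the set of read indices.

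The *type* of $X$ consists of $\alpha$, the at most four enclosing weaves, and the values of $X$ on these weaves. There are $(NL)^{O(1)}$ types.

*Counting the digits read.* Fix a type, and let $\bar e_i(X)$ be the number formed by the digits read at $i$. Associate with each $X$ of this type the set
$$\{(i,t):i\text{ is read},\ 1\le t\le\bar e_i(X)\}.$$
These sets have VC-dimension at most $r$. Indeed, $r+1$ shattered pairs would have distinct first coordinates, forming a set $J$. There would then be $X,X'$ of this type for which $\bar e(X')-\bar e(X)$ has the forbidden signs $\omega$ on $J$. The partner $Y'$ of $X'$ has the same read digits as $X'$, so $e(Y')-e(X)$ has these signs too. Since $X$ and $X'$ agree on the recorded weaves, $(X,Y')$ encloses $J$. This contradicts (b).

By Sauer's lemma, at most $(N2^L+1)^r$ vectors $\bar e$ occur in each type.

*Recovering the pattern.* Fix the type and $\bar e$. Each $\alpha^j$ differs from $\alpha$ by at most one in each coordinate, and so reads at most four additional digits. Hence $\alpha^j$ and the view of $X$ at $\alpha^j$ have $N^{O(1)}$ possibilities. Given these, (3) leaves at most five possibilities for $X$ on $\Phi_j(\alpha^j)$. The flank $\Phi_j(\alpha)$ has at most one further index. The indices outside all flanks of $\alpha$ are read completely, and (a) applies to them. Altogether, $N^{O(1)}$ possibilities remain for $X$. □

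### 4.3. Comparing two placements

Fix a convex polygon $V$ with at most $k$ edges and a group $G\in\{\mathcal S,\mathcal A\}$. Let $S$ be a shattered set of size $N\ge3$. No point of $S$ lies in the convex hull of the others, so $S$ is the vertex set of a convex polygon. Let $C$ be its boundary, oriented counterclockwise.

Choose one placement for each pattern. At least half of them have the same orientation. Keep these and, reflecting $V$ if necessary, assume that they preserve orientation. Choose coordinates $(u,v)$ in which $V$ has no vertical edge. Then
$$V=\{(u,v):f_1(u)<v<f_2(u)\},$$
where $f_1$ is the maximum of the affine functions defining the lower edges, and $f_2$ is the minimum of those defining the upper edges. After small translations of the placements and a perturbation of $S$, all the numbers $u(gx)$, for chosen $g$ and $x\in S$, are distinct, and no two chords between points of $S$ are parallel.

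For a placement $g$, let $I_1$ index the vertices on the lower chain of $g(C)$, including its endpoints, that lie below the graph of $f_2$. Let $I_2$ index the vertices off the lower chain that lie above the graph of $f_1$. By convexity, each set consists of consecutive vertices of its chain. We order them counterclockwise, and use the word *arc* also for the part of $C$ that they span.

The pattern vanishes outside $I_1\cup I_2$. On $I_1$ it records which points lie above $f_1$, and on $I_2$ which lie below $f_2$. There are $O(N^4)$ possible pairs of ordered arcs. Let $\mathcal F$ consist of the patterns with the most frequent pair, so that
$$2^N=O(N^4|\mathcal F|).\tag{4}$$

If $X$ has placement $g$, let $e_i(X)$ be the number of breakpoints of $f_1$ and $f_2$ to the left of $u(gx_i)$. We may take $L=\lceil\log k\rceil$. Given $e_i(X)$, the bit $X_i$ is decided by one fixed affine inequality in the six parameters of $g$. Since $N$ hyperplanes divide $\mathbb R^6$ into at most $(N+1)^6$ cells, condition (a) holds.

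We turn to (b). Keeping the addresses fixed, replace $f_1,f_2$ by smooth functions, strictly convex and strictly concave respectively, without moving either graph across a placed point. Let distinct $X,Y\in\mathcal F$ have placements $g,h$, and write
$$h-g=(\varphi,\psi),\qquad\Lambda_t=\psi-t\varphi.$$
The affine function $\varphi$ does not vanish on $S$, so it has at most two zeros on $C$. Whenever $e_i(Y)-e_i(X)$ is nonzero, it has the sign of $\varphi(x_i)$. It therefore suffices to find forbidden signs for $\varphi$. We shall use the symmetry given by a half-turn of the $(u,v)$-plane. It exchanges the roles of the arcs, preserves slopes, and negates $\varphi$ and $\psi$.

For $z$ on arc $j$, put
$$s(z)=\int_0^1f_j'\big(u(gz)+t\varphi(z)\big)\,dt.$$
Both $u(gz)$ and $u(hz)$ increase along the first arc and decrease along the second. Hence $s$ increases strictly along each arc. Moreover,
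$$\psi(z)-s(z)\varphi(z)=\big[v(hz)-f_j(u(hz))\big]-\big[v(gz)-f_j(u(gz))\big].$$
The right side alternates in sign along a weave. Strictly between any two consecutive points of a weave we can therefore choose a point $z$, called a *contact*, with $\psi(z)=s(z)\varphi(z)$. At a contact,
$$\Lambda_t(z)=(s(z)-t)\varphi(z)\qquad\text{for all }t.\tag{5}$$

A weave is *clean* if $\varphi$ has no zero on the part of $C$ that it spans. Its *sign* is then the sign of $\varphi$ there.

**Claim 2.** *Consider two clean weaves in one arc, the first entirely before the second. Let $z_1<z_2$ be contacts of the first and $z_3<z_4$ contacts of the second, and put $s_i=s(z_i)$.*

1. *If the weaves have the same sign, then $\varphi$ has this sign everywhere between them.*
2. *If they have opposite signs, then for every $t\in[s_1,s_4]$ the function $\Lambda_t$ has the sign of the second weave throughout the other arc.*

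**Proof:** The argument uses only (5) and $s_1<s_2<s_3<s_4$, so by negating $(\varphi,\psi)$ we may suppose that the first weave is positive.

For part 1, the points $gz_i$ lie on a convex or concave graph, with a vertex between each two. Hence the lines $z_1z_2$ and $z_3z_4$ meet at a point
$$y=z_2+\lambda(z_2-z_1)=z_3+\mu(z_3-z_4),\qquad\lambda,\mu>0,$$
and the part of $C$ from $z_2$ to $z_3$ lies in the triangle $z_2yz_3$. By (5),
$$\Lambda_{s_2}(y)=\lambda(s_2-s_1)\varphi(z_1)>0,\qquad\Lambda_{s_3}(y)=-\mu(s_4-s_3)\varphi(z_4)<0.$$
Subtracting gives $(s_3-s_2)\varphi(y)>0$. Thus $\varphi$ is positive on the triangle.

For part 2, $\Lambda_{s_1}$ is zero at $z_1$, positive at $z_2$ and negative at $z_3$. Its two zeros on $C$ are therefore $z_1$ and a point between $z_2$ and $z_3$, and it is negative on the other arc. Likewise, $\Lambda_{s_4}$ is negative at $z_2$, positive at $z_3$ and zero at $z_4$, so it is negative on the other arc. Each $\Lambda_t$ in question is a convex combination of these two functions. □

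**Claim 3.** *Suppose that all edges of $h(C)$ spanned by a weave of length seven in arc $j$ have slope less than $\tau$. Then $f_j'(u(hz))<\tau$ for every $z$ between the third and fifth points of the weave. The same holds with both inequalities reversed.*

**Proof:** By the half-turn, assume $j=1$. Among the last three points of the weave, two consecutive ones have their $h$-images first above and then below $f_1$. The mean slope of $f_1$ between them is less than the slope of their chord, and so less than $\tau$. By convexity, $f_1'<\tau$ to their left. For the reversed statement, use two of the first three points whose images lie first below and then above $f_1$. □

### 4.4. The upper bounds

**Lemma 5.** *For similarities, condition (b) holds with $r=1$.*

**Proof:** For orientation-preserving similarities, the sign $\rho$ of $\det(gx'-gx,\,hx'-hx)$ is the same for all $x\ne x'$.

A positive clean weave of length at least three in $I_1$ has consecutive points $x,x'$ on which $X=(1,0)$ and $Y=(0,1)$. The following four numbers then increase in the order listed: the slope of the chord from $gx$ to $gx'$, the mean slope of $f_1$ on $[u(gx),u(gx')]$, its mean slope on $[u(hx),u(hx')]$, and the slope of the chord from $hx$ to $hx'$. Thus $\rho$ is positive. Exchanging $g$ and $h$ shows that a negative clean weave makes $\rho$ negative.

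Such weaves therefore have sign $\rho$ in $I_1$ and, by the half-turn, sign $-\rho$ in $I_2$. Every weave of length 28 contains a clean one of length three. By Claim 2(1), $\varphi$ has sign $\rho$ at enclosed indices of $I_1$ and sign $-\rho$ at those of $I_2$. So $(+,-)$ is forbidden for two indices in one arc, and $(+,+)$ for indices in different arcs. □

**Lemma 6.** *For affine maps, condition (b) holds with $r=2$.*

**Proof:** First let $a<b<c$ lie in one arc, and suppose that $(X,Y)$ encloses them. If $\varphi$ has signs $(+,-,+)$ there, both its zeros lie between $x_a$ and $x_c$. The enclosing weaves are then clean and positive, which contradicts Claim 2(1) at $x_b$. So this sign vector is forbidden.

Otherwise, by the half-turn, assume that $a<b$ lie in $I_1$ and $c\in I_2$. On the counterclockwise path from $x_b$ to $x_a$, let $x^*$ be the vertex farthest from the line $x_ax_b$. It does not depend on the placements. Suppose that $(X,Y)$ encloses $\{a,b,c\}$ and that $\varphi(x_a)>0>\varphi(x_b)$. We shall prove that, along this path,
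$$\varphi(x_c)>0\ \Rightarrow\ x_c\text{ precedes }x^*,\qquad\varphi(x_c)<0\ \Rightarrow\ x_c\text{ follows }x^*.\tag{6}$$
It follows that at least one of $(+,-,+)$ and $(+,-,-)$ is forbidden for all enclosing pairs.

Split each of the four enclosing weaves into four consecutive weaves of length seven. Retain one whose span contains neither $x^*$ nor a zero of $\varphi$, and take its two contacts between its third and fifth points. This gives contacts $z_1,\dots,z_4$ in the first arc and $z_1',\dots,z_4'$ in the second. Put $s_i=s(z_i)$.

By Claim 2(1), the two retained weaves in $I_1$ have opposite signs. The first is positive, since otherwise $\varphi$ would have three zeros. Let $\tau$ be the slope of the chord from $hx_a$ to $hx_b$. The edges of $h(C)$ spanned by the first weave have slope less than $\tau$, and those spanned by the second have greater slope. Since $\varphi(z_1)>0>\varphi(z_4)$, convexity and Claim 3 give
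$$s_1<f_1'(u(hz_1))<\tau<f_1'(u(hz_4))<s_4.\tag{7}$$

By Claim 2(2) and (5), every contact $z'$ in the second arc satisfies $(s(z')-t)\varphi(z')<0$ for all $t\in[s_1,s_4]$. Hence
$$\varphi(z')>0\ \Rightarrow\ s(z')<s_1,\qquad\varphi(z')<0\ \Rightarrow\ s(z')>s_4.\tag{8}$$

If the two retained weaves in $I_2$ had opposite signs, (8) would place $s_1$ in $[s(z_1'),s(z_4')]$. Claim 2(2), applied to the second arc, would then give $\Lambda_{s_1}(z_1)\ne0$, contrary to (5). So these weaves have the same sign, and by Claim 2(1) it is the sign of $\varphi(x_c)$.

The edges of the upper chain of $h(C)$ have slope less than $\tau$ before $hx^*$ and greater than $\tau$ after it. Each retained weave in $I_2$ lies entirely on one side of $x^*$.

If $\varphi(x_c)>0$, then concavity, (7) and (8) give $f_2'(u(hz_i'))<s(z_i')<\tau$ for all $i$. By Claim 3, neither weave can follow $x^*$. Both therefore precede it, and so does $x_c$. If $\varphi(x_c)<0$, we get $f_2'(u(hz_i'))>s(z_i')>\tau$, so both weaves and $x_c$ follow $x^*$. This proves (6). □

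**Theorem 3.** *For convex polygons with at most $k$ edges,*
$$D_{\mathcal E}(k)=\log k+O(\log\log k),\qquad D_{\mathcal S}(k)=\log k+O(\log\log k),$$
$$D_{\mathcal A}(k)=2\log k+O(\log\log k).$$

**Proof:** Lemma 3 and the inclusion $\mathcal E\subset\mathcal S$ give the lower bounds. By (4) and Lemmas 4–6, the size $N$ of a shattered set satisfies
$$2^N\le(N\log k)^{O(1)}k^r,$$
with $r=1$ for $\mathcal S$ and $r=2$ for $\mathcal A$. This first gives $N=O(\log k)$, and then $N\le r\log k+O(\log\log k)$. □

## 5. The implications for localization

Distribution-free PAC learning of a class of VC-dimension $D\ge2$, to small error $\epsilon$ and with fixed high confidence, takes $\Theta(D/\epsilon)$ examples (Ehrenfeucht et al., 1989; Hanneke, 2016). In every row of the table, the worst convex object therefore requires on the order of $(\log k)/\epsilon$ examples. The logarithmic growth conjectured by Ben-David and Lindenbaum thus occurs, for $m=1$, already among convex objects.

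The dependence of their bound on the dimension cannot be improved either. For $n\ge3$ and $k\ge n^3$, Lemma 1 and Claim 1 give a convex polytope whose affine images have VC-dimension $\Omega(n^2\log nk)$, with an absolute constant.

What convexity improves in these cases is the leading constant. For affine maps it falls from $n^2+n$ to exactly half of that when $n\ge3$, and to exactly one third when $n=2$.

We have not determined the terms of order $\log\log k$, or the constants for Euclidean and similarity transformations when $n\ge3$. These two families are not flat, so Theorem 2 does not apply to them.

## Notes

1. Related refinements of the upper bound theorem are known for Minkowski sums (Weibel, 2012; Adiprasito & Sanyal, 2016). They are not used here.
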